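# Local Minima of the Description Length in Segmented Quantile Regression: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

The break points and active variables of a piecewise quantile regression can be chosen by minimizing a description length with a genetic algorithm, but such a search may stop at a local minimum. This article studies when local optimality is enough. With $n$ observations and $p$ predictors, the criterion charges a sufficiently large multiple of $\log(np)$ per segment and per variable. Segments have at least $L$ observations and at most $k$ variables. Suppose that the observations are independent, the predictors are well conditioned and sub-Gaussian, the error densities are regular, and the true model is bounded, sparse and sufficiently separated. If $k$ is below a multiple of $\sqrt{L/\log(np)}$ that depends on the jump sizes, then with high probability every local minimum has the correct number of breaks and the correct variables. Elitist algorithms with local mutations then succeed in polynomial expected time from any start. For $L$ proportional to $n$, this order of $k$ is sharp. For Gaussian pure noise with $p\ge n^5$, a larger multiple produces local minima with order $k$ irrelevant variables, although the global minimizer remains correct.

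KEY WORDS: Genetic algorithms; Local search; Minimum description length; Phase transition; Structural breaks.

## 1. INTRODUCTION

Quantile regression (QR; Koenker and Bassett 1978) describes how predictors act on different parts of a response distribution, and it does so without moment conditions on the errors. In a long data sequence, both the coefficients and the set of relevant predictors may change. Aue, Cheung, Lee, and Zhong (2014) proposed to estimate the two simultaneously by minimizing a minimum description length (MDL) criterion. Like Davis, Lee, and Rodriguez-Yam (2006), they carried out the minimization with a genetic algorithm (GA).

The theory for criteria of this kind concerns global minimizers or particular local ones. Bai (1998) and Ciuperca (2013) estimated the number of breaks consistently, and Lee, Noh, and Park (2014) treated variable selection with diverging dimension. Wang, Wu, and Li (2012) showed that the oracle estimator is among the local minima of a nonconvex penalized QR. Such results do not describe the other local minima. On the algorithmic side, an elitist GA eventually reaches the optimum (Rudolph 1994), but this gives no useful time bound. Killick, Fearnhead, and Eckley (2012) found in simulations that a GA can stop short of the smallest MDL value. Aue et al. (2014, sec. 5) left the convergence of their algorithms as a matter of numerical experience.

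Convex penalties offer another route. See Belloni and Chernozhukov (2011), Lee, Liao, Seo, and Shin (2018) for QR with one change point, and Rinaldo et al. (2021) and Xu et al. (2024) for multiple breaks in mean regression. The last two articles need weaker spacing conditions than those used here, but they do not address searches over subsets.

For smooth losses and no breaks, subset searches are well understood. Under suitable design and signal conditions, forward–backward selection (Zhang 2011), Metropolis sampling (Yang, Wainwright, and Jordan 2016) and exchange algorithms (Gamarnik and Zadik 2022) succeed for model sizes up to order $n/\log p$. Elenberg et al. (2018) derived guarantees for greedy selection from restricted strong convexity and smoothness. These are the closest earlier results. The QR loss is not smooth, and it turns out that their conclusion does not carry over in full.

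The present article proves three results, under assumptions stated in Section 4.

1. For model sizes up to a small multiple of $\sqrt{L/\log(np)}$, every local minimum identifies a sparse, well-separated true model. The number of breaks may diverge and $p$ may far exceed $n$ (Theorem 1).
2. Above a large multiple of $\sqrt{n/\log p}$, spurious local minima appear even for Gaussian pure noise, provided $p\ge n^5$. Their basins can have a width that grows as a power of $n$ (Theorem 2).
3. Below the threshold, elitist GAs with local mutations need only polynomially many generations. For variable selection without breaks, so does a GA built on the crossover and mutation operators of Aue et al. (Theorem 3).

The square root has a simple explanation, which the proofs make rigorous. An irrelevant variable typically has a fitted coefficient $b$ of order at most $\sqrt{\log p/n}$. Deleting it raises a smooth loss by about $nb^2$, which the saved penalty covers. The QR loss rises by a further amount of order $|b|$ for each residual near zero. Among the roughly $p^k$ subsets of size $k$, some produce order $k\log p$ such residuals. The additional cost exceeds the penalty when $k$ passes order $\sqrt{n/\log p}$.

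Section 2 introduces the model, and Section 3 the criterion and its local minima. Section 4 states the threshold, Section 5 treats algorithms, and Section 6 concludes. The proofs are in the Appendix.

## 2. PIECEWISE QUANTILE REGRESSION

Fix $\tau\in(0,1)$, and let $(X_t',y_t)$, $t=1,\ldots,n$, be independent with $X_t\in\mathbb R^p$. One predictor may be an intercept. The break points $0=t_0^0<t_1^0<\cdots<t_{m^0+1}^0=n$ divide the sample into *regimes* $T_\ell=(t_{\ell-1}^0,t_\ell^0]$, on which
$$
y_t=X_t'\theta_\ell^0+\varepsilon_t,\qquad P(\varepsilon_t\le 0\mid X_t)=\tau,\qquad t\in T_\ell. \tag{1}
$$

Let $S_\ell^0$ be the support of $\theta_\ell^0$, let $s_\ell=|S_\ell^0|$, and let $s\ge1$ be an upper bound on the $s_\ell$. The smallest nonzero absolute coefficient is $\theta_{\min}$, taken as $\infty$ if there is none. The jump sizes are $\delta_\ell=\|\theta_{\ell+1}^0-\theta_\ell^0\|$, and $\delta=\min\{1,\delta_1,\ldots,\delta_{m^0}\}$. Here $\|\cdot\|$ is the Euclidean norm. Throughout, $\omega=\log(np)$.

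## 3. BREAK POINT DETECTION AND VARIABLE SELECTION USING LOCAL SEARCH

### 3.1 MDL Criterion

A candidate model $\mathcal M$ consists of a partition of $\{1,\ldots,n\}$ into intervals $I_1,\ldots,I_{m+1}$, called *segments*, and of variable sets $S_1,\ldots,S_{m+1}$. It is *admissible* if $|I_\ell|\ge L$ and $|S_\ell|\le k$ for all $\ell$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$ and $F_I(\theta)=\sum_{t\in I}\rho_\tau(y_t-X_t'\theta)$, put
$$
\mathrm{MDL}(\mathcal M)=\sum_{\ell=1}^{m+1}\Big\{\min_{\operatorname{supp}\theta\subset S_\ell}F_{I_\ell}(\theta)+\lambda(1+|S_\ell|)\Big\},\qquad \lambda=\gamma\omega. \tag{2}
$$
A minimizer $\hat\theta_\ell$ in the $\ell$th term is called a *fit*. For a model without breaks, the value of (2) is written $\mathrm{MDL}(S)$.

Criterion (2) differs from criterion (11) of Aue et al. (2014) in two ways. Their various logarithmic code lengths are replaced by the common value $\omega$, and a multiplier $\gamma$ is included. The multiplier is the scale of the asymmetric Laplace code for the residuals, which they set to one.

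### 3.2 Local Minima

A *variable change* adds one variable to a set, deletes one, or exchanges one for another. The *neighbors* of a model are the admissible models reached by one of the following moves, after which all coefficients are refitted.

- **Selection.** Apply a variable change in one segment.
- **Insertion.** Cut a segment into three. The outer pieces keep its variable set, and the middle piece receives that set with at most one variable change.
- **Shift.** Move one break point, keeping the variable sets.
- **Removal.** Delete a segment and pass its observations to one or both adjacent segments, which keep their variable sets.

A model has $O(n^2kp)$ neighbors.

*Definition 1.* An admissible model is a *local minimum* if no neighbor has smaller MDL. It is *stable* if no neighbor lowers MDL by more than $\lambda/2$.

Every local minimum is stable.

## 4. LARGE-SAMPLE RESULTS

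### 4.1 Consistency of All Local Minima

*Assumption 1.* There are a constant $\kappa\ge1$ and a positive nonincreasing function $f_*$ such that the following hold for all $t$ and $\ell$.

(a) For unit vectors $v$, $E\exp\{(X_t'v)^2/\kappa^2\}\le2$ and $E(X_t'v)^2\ge\kappa^{-2}$.

(b) The conditional density $f_t(\cdot\mid X_t)$ of $\varepsilon_t$ is $\kappa$-Lipschitz, and $f_*(|u|)\le f_t(u\mid X_t)\le\kappa$.

(c) $\|\theta_\ell^0\|\le\kappa$.

The errors may be heteroscedastic and need not have moments. No irrepresentability condition is imposed. The next assumption involves a constant $C_0$.

*Assumption 2.*

(a) $C_0s\le k\le\delta\sqrt{L/(C_0\omega)}$.

(b) $s^3\omega\le L$ and $\theta_{\min}^2L\ge C_0\omega$.

(c) Either $m^0=0$ and $L\le n$, or every regime has at least $9L$ observations.

**Theorem 1.** Let Assumption 1 hold. There are $\gamma_0$ and $C_1$, depending only on $(\tau,\kappa,f_*)$, and for each $\gamma\ge\gamma_0$ a constant $C_0$, depending also on $\gamma$, with the following property. Under Assumption 2, with probability at least $1-(np)^{-1}$, every stable model satisfies

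(a) $m=m^0$ and $S_\ell=S_\ell^0$ for all $\ell$;

(b) its break points obey $|\hat t_\ell-t_\ell^0|\le C_1\lambda/\delta_\ell^2$;

(c) its fits obey $\|\hat\theta_\ell-\theta_\ell^0\|_\infty\le C_1\sqrt{\omega/|T_\ell|}$.

A model with properties (a)–(c) is called *accurate*. On the event of the theorem, accuracy can be certified by inspecting polynomially many neighbors. Neither $m^0$ nor the supports need to be known.

### 4.2 Spurious Local Minima

Put $k_*=\sqrt{n/\log p}$. If $p\ge n$, $L$ is proportional to $n$ and $\delta$ is fixed, Theorem 1 allows $k$ up to a small multiple of $k_*$. The next result shows that this order cannot be improved.

**Theorem 2.** Let the $X_t$ be $N(0,I_p)$. Let the $y_t$ be independent of the predictors and normal, with unit variance and $\tau$th quantile zero. For every sufficiently large fixed $\gamma$ there are $c_0,D_0>0$, depending only on $(\tau,\gamma)$, with the following property. Suppose that $n\to\infty$, $p\ge n^5$, $n/10\le L\le n$, and
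$$
D_0\le D:=k/k_*\le\min\{c_0k_*,\,p^{c_0}\}.
$$
Set $d=\lfloor c_0(D/\log D)^2\rfloor$. Then, with probability tending to one:

(a) The model with no break and no variable is the unique global minimizer of (2).

(b) There is a set $S$ of $\lfloor k/2\rfloor$ variables such that
$$
\mathrm{MDL}(A)\ge\mathrm{MDL}(S)+\lambda\big(|A\triangle S|-d/4\big)\qquad\text{whenever }|A\triangle S|\le d. \tag{3}
$$

(c) There is a local minimum with no break and at least $k/4$ variables, all irrelevant. No change of $d/2$ or fewer variables improves it.

Least squares behaves differently on the same data. For $k$ up to a small multiple of $n/\log p$, with high probability all Gram matrices of $k$ columns have eigenvalues in $[n/2,2n]$, and every column has inner product $O(\sqrt{n\log p})$ with the response. Each nonempty fit then has a coefficient of size $O(\sqrt{\log p/n})$, and deleting it costs $O(\log p)$. With a large enough $\gamma$ there is no spurious local minimum. Replacing squared loss by the check function thus reduces the safe model size from order $k_*^2$ to order $k_*$.

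## 5. MDL MINIMIZATION USING GENETIC ALGORITHMS

### 5.1 General Description

A search is *elitist* if it retains the best admissible model evaluated so far, called the *incumbent*. It is *$(q,w)$-exploring* if, whatever the past, each specified neighbor of the current incumbent is evaluated within the next $w$ generations with conditional probability at least $q$. Any other crossover or migration steps are permitted.

The simplest example evaluates one uniformly chosen neighbor in every generation. The operators of Aue et al. (2014, sec. 5.3) are not of this kind, because their mutation resets most of a chromosome. The following algorithm, called the *subset GA*, uses those operators.

The population consists of a fixed number $N\ge4$ of variable sets, and $N$ offspring are generated independently. Parents are drawn with replacement, with probabilities inversely proportional to their ranks. With probability $1-10/n$, an offspring takes each gene from one of two parents by a fair coin toss. Otherwise it is a mutant, whose genes are independently inherited, switched off or switched on with probabilities $0.3$, $0.3$ and $0.4$. An offspring with more than $k$ variables keeps a random subset of size $k$. The incumbent then replaces the worst offspring. Unlike the original, this version uses the cap $k$, allows the empty set, and has no islands or stopping rule.

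### 5.2 Running Time

**Theorem 3.** Under the conditions of Theorem 1, the following hold on an event of probability at least $1-(np)^{-1}$, for every initialization. Let $\mathcal N$ be the total number of generations in which the incumbent is not accurate. Expectations refer to the randomness of the search.

(a) Every elitist $(q,w)$-exploring search has $E\mathcal N\le Cwn/q$, where $C$ depends only on $(\tau,\kappa,f_*)$.

(b) If an elitist search evaluates a uniformly chosen neighbor of the incumbent in each generation, then $E\mathcal N=O(n^3kp)$.

(c) If $m^0=0$ and $L=n\ge20$, the subset GA has $E\mathcal N=O(n^3p^2k^{C_N})$, where $C_N$ depends only on $N$.

Part (c) is due to crossover. Repeated mating of a mutant with the incumbent removes the unwanted genes in $O(\log k)$ generations.

Above the threshold, searches that rely on small steps can be very slow.

**Corollary 1.** Under the conditions of Theorem 2 with $L=n$, the following hold with probability tending to one.

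(a) There is a starting model from which an elitist search that flips each gene of the incumbent independently with probability $1/p$ needs at least $\lfloor d/2\rfloor!$ expected evaluations to make any improvement.

(b) Every Markov chain on admissible sets that changes at most two variables per step, and has stationary law proportional to $e^{-\mathrm{MDL}}$, has mixing time at least $e^{\lambda d/2}/4$.

For example, let $k=\lfloor n^{1/2+a}\rfloor$ with $0<a<1/2$, and let $p$ be a sufficiently large power of $n$. Then $d$ has order $n^{2a}/\log n$, and both times are at least $\exp(cn^{2a})$ for some $c>0$.

## 6. CONCLUSIONS

Under the stated conditions, local optimality of the description length suffices for segmented model selection in QR up to a model size of order $\sqrt{n/\log p}$, when segment lengths are proportional to $n$. In general it does not suffice beyond that order. This gives a reason to cap chromosomes at the square-root scale, far below the sample size.

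Sharpness is proved only for the order of $k$, and not for the conditions on $s$ and $\delta$. The required multiplier $\gamma$ depends on the constants in Assumption 1. The lower bounds concern unfavorable starting points and small steps, and do not show that the optimization problem is hard for all algorithms. It remains open whether a search started from the empty model meets the spurious minima.

## APPENDIX: PROOFS

### A.1 Proofs of Section 4.1

Constants $c,C>0$ depend only on $(\tau,\kappa,f_*)$ and may change from line to line. The constant $\gamma_0$ is chosen after them, and $C_0$ after $\gamma$. Write $\psi(u)=\tau-1\{u<0\}$ and
$$
\mathcal E_I(\theta)=F_I(\theta)-\sum_{t\in I}\rho_\tau(\varepsilon_t),\qquad R_I(\theta)=E\,\mathcal E_I(\theta),\qquad R_t=R_{\{t\}}.
$$

For $t\in T_\ell$, the function $R_t$ and its gradient vanish at $\theta_\ell^0$. Its Hessian is $E[f_t(X_t'(\theta-\theta_\ell^0)\mid X_t)X_tX_t']$. The eigenvalues are at most $C$. They are bounded away from zero on bounded sets, as is seen by restricting the expectation to an event on which $|X_t'(\theta-\theta_\ell^0)|$ is bounded and using the fourth moments of $X_t'v$. By convexity there is a constant $R\ge\kappa$ such that $R_t(\theta)\ge R_t(0)+1$ whenever $\|\theta\|=R$.

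Let $\mathcal B$ be the set of $k$-sparse vectors of norm at most $5R$. Put $N(\theta)=1$ if $\theta$ is one of the true vectors, and $N(\theta)=1+|\operatorname{supp}\theta|$ otherwise.

**Lemma 1.** Let Assumption 1 hold and $s\le k\le n$. With probability at least $1-(2np)^{-1}$, the following hold for all intervals $I$, all $\theta,\vartheta\in\mathcal B$, all $j$ and all $a\ge0$, where $\eta=\|\theta-\vartheta\|$.

(a) $|(\mathcal E_I-R_I)(\theta)-(\mathcal E_I-R_I)(\vartheta)|\le C\eta\sqrt{|I|\{N(\theta)+N(\vartheta)\}\omega}+1$.

(b) $\sum_{t\in I}|X_{tj}|\,1\{|y_t-X_t'\theta|\le a|X_{tj}|\}\le C(|I|a+k\omega)$.

(c) $\sum_{t\in I}|X_t'(\theta-\vartheta)|\,1\{y_t\text{ is strictly between }X_t'\theta\text{ and }X_t'\vartheta\}\ge c|I|\eta^2-Ck\omega\eta$.

*Proof.* Except on an event of probability $(8np)^{-1}$, $\max_{t,j}|X_{tj}|\le C\sqrt\omega$. On each support take a net of mesh $(Cnp)^{-4}$, and add the true vectors. There are at most $e^{Cr\omega}$ net points with $N(\theta)\le r$. Passing to the net changes each fitted value by at most $c/n^2$, with $c$ as small as desired.

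(a) Since $\rho_\tau$ is 1-Lipschitz, for a fixed pair the expression is a sum of independent centered variables with sub-Gaussian norms at most $C\eta$. Apply a union bound over net pairs and intervals. The term $1$ covers the approximation.

(b) For $a\le1$, round $a$ up to a multiple of $1/n$. At a net point put $Y_t=|X_{tj}|1\{|y_t-X_t'\theta|\le a|X_{tj}|+1/n\}$. The density bound gives
$$
Ee^{Y_t}\le1+2\kappa E\big[e^{|X_{tj}|}(a|X_{tj}|+1/n)\big]\le e^{C(a+1/n)}.
$$
Markov's inequality and a union bound give the claim. For $a>1$, use $\sum_{t\in I}|X_{tj}|\le C(|I|+\omega)$, which follows in the same way.

(c) The claim is trivial for $\eta<1/n$. For a net pair, the Paley–Zygmund inequality shows that, with probability at least $c$, both fitted values lie within $C$ of the true quantile and differ by at least $c\eta$. Hence, with probability at least $c\eta$, this happens and $y_t$ lies in the middle third between them. A sum of independent indicators with mean $\mu$ is below $\mu/2-x$ with probability at most $e^{-x}$. Take $x=Ck\omega$ and apply a union bound. The middle third leaves enough room for the approximation. ∎

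For $I\subset T_\ell$, $\theta\in\mathcal B$ and $\eta=\|\theta-\theta_\ell^0\|$, part (a) gives
$$
c|I|\eta^2-CN(\theta)\omega\le\mathcal E_I(\theta)\le C|I|\eta^2+C\eta\sqrt{|I|N(\theta)\omega}+1. \tag{A.1}
$$
For any interval with $|I|\ge Ck\omega$, it also gives $F_I(\theta)>F_I(0)$ for all $k$-sparse $\theta$ of norm $R$. By convexity, all fits on admissible segments have norm less than $R$.

The next lemma uses a Bahadur expansion in the manner of He and Shao (2000).

**Lemma 2.** Let Assumptions 1 and 2 hold. Outside a further event of probability $(2np)^{-1}$, the following is true for every interval $J\subset T_\ell$ with $|J|\ge L$. If $\tilde\theta$ minimizes $F_J$ over vectors supported on $S_\ell^0$, and $\tilde g$ is a subgradient of $F_J$ at $\tilde\theta$ that vanishes on $S_\ell^0$, then
$$
\|\tilde\theta-\theta_\ell^0\|_\infty\le C\sqrt{\omega/|J|},\qquad\|\tilde g\|_\infty\le C\sqrt{|J|\omega}.
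$$

*Proof.* Write $S=S_\ell^0$. By (A.1), $\|\tilde\theta-\theta_\ell^0\|\le\varrho:=C\sqrt{s\omega/|J|}$. Put
$$
g^0=-\sum_{t\in J}X_t\psi(\varepsilon_t),\qquad H=\nabla^2R_J(\theta_\ell^0).
$$
Fix $v$ with $\|v\|\le C$. For a net point $\theta$ supported on $S$ and within $2\varrho$ of $\theta_\ell^0$, let $Y_t=X_t'v\{\psi(\varepsilon_t)-\psi(y_t-X_t'\theta)\}$. Assumption 1 gives
$$
E|Y_t|^r\le C^rr!\,\varrho,\qquad\sum_{t\in J}EY_t=v'H(\theta-\theta_\ell^0)+O(|J|\varrho^2).
$$
By Bernstein's inequality, the centered sums are at most $C(\sqrt{|J|\varrho s\omega}+s\omega)$ uniformly over these net points.

Approximation and ties affect only observations with $|y_t-X_t'\theta|\le1/n$. Their total weight $\sum|X_t'v|$ is at most $Cs\omega$, by the argument for Lemma 1(b). Since $s^3\omega\le|J|$, and $|v'g^0|\le C\sqrt{|J|\omega}$ by sub-Gaussian concentration,
$$
|v'\tilde g-v'H(\tilde\theta-\theta_\ell^0)|\le C\sqrt{|J|\omega}.
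$$
A union bound makes this simultaneous over all $J$ and over $p$ deterministic vectors for each $J$. Take $v=|J|H_{SS}^{-1}e_j$ for $j\in S$ and $v=e_j-H_{SS}^{-1}H_{Sj}$ for $j\notin S$, padding with zeros. These vectors have bounded norms and give the two claims. ∎

The rest of this subsection is deterministic on the events of Lemmas 1 and 2. The balance of additions against deletions below follows Zhang (2011) and Yang et al. (2016), with Lemma 1(b) and (c) replacing smoothness and strong convexity.

**Lemma 3.** Let $I$ be a segment of a stable model, with variable set $S$ and fit $\hat\theta$. Suppose that $J=I\cap T_\ell$ has $|J|\ge L$. Suppose also that $I\setminus J$ consists of at most two intervals, each contained in an adjacent regime and of length at most $Ck\lambda/\delta_i^2$, where $\delta_i$ is the jump crossed. Then $S=S_\ell^0$ and $\|\hat\theta-\theta_\ell^0\|_\infty\le C\sqrt{\omega/|J|}$.

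*Proof.* Take $\tilde\theta,\tilde g$ from Lemma 2, and put $\eta=\|\hat\theta-\tilde\theta\|$ and $u=\sqrt{|J|\omega}$. For large $C_0$, Assumption 2(a) gives $Ck\lambda/\delta\le u$ and $|I|\le2|J|$. Let $\hat g=-\sum_{t\in I}\sigma_tX_t$ be a subgradient of $F_I$ at $\hat\theta$ that vanishes on $S$, where $\sigma_t\in\partial\rho_\tau(y_t-X_t'\hat\theta)$. Put
$$
U=S_\ell^0\setminus S,\qquad V=S\setminus S_\ell^0,\qquad G=\max_{j\in U}|\hat g_j|,
$$
with $G=0$ if $U$ is empty.

Consider $(\hat g-\tilde g)'(\hat\theta-\tilde\theta)$. Each $t\in J$ contributes a nonnegative amount, which equals $|X_t'(\hat\theta-\tilde\theta)|$ when $y_t$ is strictly between the two fitted values. By convexity and Lemma 1(a), an interval $O$ of $I\setminus J$ contributes at least
$$
F_O(\hat\theta)-F_O(\tilde\theta)\ge-C\eta\big(|O|\delta_i+\sqrt{|O|k\omega}\big)-1\ge-u\eta-1.
$$
Lemma 1(c) therefore bounds the inner product below by $c|J|\eta^2-Cu\eta-2$. It is bounded above by $(G\sqrt{|U|}+Cu\sqrt{|V|})\eta$, because $\hat g$ vanishes on $S$ and $\tilde g$ on $S_\ell^0$. Thus
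$$
|J|^2\eta^2\le CG^2|U|+Cu^2(|V|+1). \tag{A.2}
$$

For $\sigma\in\partial\rho_\tau(r)$, one has $\rho_\tau(r-z)-\rho_\tau(r)+\sigma z\le|z|1\{|r|\le|z|\}$. By Lemma 1(b), the remainder after linearizing a coordinate step of size $a$ at $\hat\theta$ is at most
$$
C|a|(|J||a|+k\omega)\le C(|J|a^2+\omega).
$$
This is the essential use of $k^2\omega\le|J|$. The remainder is convex in the step, so for $i\in S$ and $j\notin S$,
$$
F_I(\hat\theta-\hat\theta_ie_i+ae_j)-F_I(\hat\theta)\le a\hat g_j+C(|J|a^2+|J|\hat\theta_i^2+\omega). \tag{A.3}
$$
The same bound holds with either step omitted.

Stability under deletion now implies $|J|\hat\theta_i^2\ge c\lambda$ for all $i\in S$, provided $\gamma$ is large. If $|S|<k$, stability under addition and optimization over $a$ give $G^2\le C|J|\lambda$. If $|S|=k$, some $i\in V$ has $\hat\theta_i^2\le\eta^2/(k-s)$, and it can be exchanged. In both cases,
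$$
G^2\le C|J|\lambda+C|J|^2\eta^2/k.
$$
Insert this into (A.2). As $|U|\le s\le k/C_0$, the last term is absorbed, and
$$
|J|\eta^2\le C\lambda|U|+C\omega(|V|+1).
$$

On the other hand, Lemma 2 gives $|\tilde\theta_j|\ge\theta_{\min}/2$ on $S_\ell^0$, so
$$
|J|\eta^2\ge c\lambda|V|+C_0\omega|U|/4.
$$
For large $\gamma$ and then large $C_0$, the two bounds force $U=V=\emptyset$. Hence $\eta^2\le C\omega/|J|$, and Lemma 2 completes the proof. ∎

*Proof of Theorem 1.* Fix a stable model, and call a segment *pure* if it lies in one regime.

*Step 1: each regime contains at most one pure segment.* A pure segment in $T_\ell$ has variable set $S_\ell^0$ by Lemma 3. If there were several, two would be adjacent. By (A.1), merging them raises the loss by at most $C(s_\ell+1)\omega$. It saves $\lambda(s_\ell+1)$ in penalty, contradicting stability.

This proves the theorem if $m^0=0$. Otherwise $T_\ell$ meets at most three segments. Choose one, denoted $I_\ell$ and called *principal*, with $|I_\ell\cap T_\ell|\ge|T_\ell|/3\ge3L$.

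*Step 2: a long overlap forces a good fit.* Let a segment $I$, with set $S$ and fit $\hat\theta$, satisfy $|I\cap T_\ell|\ge3L$. Choose an interval $J\subset I\cap T_\ell$ of length $L$ that leaves at least $L$ points of $I$ on each side. Inserting $J$ adds at most $2\lambda(k+1)$ to the penalty.

Put $\eta=\|\hat\theta-\theta_\ell^0\|$ and $g=\nabla R_J(\hat\theta)/L$. Strong convexity gives
$$
\Gamma:=\max\Big\{\|g_S\|,\ \max_{j\in S_\ell^0\setminus S}|g_j|\Big\}\ge c\eta/\sqrt s.
$$
Let $C_2$ bound the Hessians of the $R_t$. Take $v=-g_S/C_2$ or $v=-g_je_j/C_2$, according to which term attains the maximum. In the second case, if $|S|=k$, also add to $v$ the deletion $-\hat\theta_ie_i$ of some $i\in S\setminus S_\ell^0$ with
$$
|\hat\theta_i|\le\eta/\sqrt{k-s}\le\Gamma/(8C_2).
$$
Since $|g_i|\le\Gamma$, in every case
$$
R_J(\hat\theta+v)-R_J(\hat\theta)\le-L\Gamma^2/(4C_2),\qquad\|v\|\le2\Gamma/C_2\le2\eta.
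$$
In particular $\hat\theta+v\in\mathcal B$. By Lemma 1(a), the loss on $J$ falls by at least $cL\Gamma^2-Ck\omega$. Stability implies $L\Gamma^2\le Ck\lambda$, and hence
$$
\eta^2\le Csk\lambda/L\le C\gamma\delta^2/C_0. \tag{A.4}
$$
For large $C_0$, no segment can therefore have $3L$ points in each of two adjacent regimes. The principal segments are distinct, occur in order, and extend fewer than $3L$ points into adjacent regimes.

*Step 3: principal segments have the correct variables.* Suppose that $O=I_\ell\cap T_{\ell+1}$ is nonempty. The next segment is either pure or contains at least $6L$ points of $T_{\ell+1}$. By Lemma 3 or Step 2, its fit satisfies (A.4) relative to $\theta_{\ell+1}^0$.

Shifting the break to $t_\ell^0$ is admissible. By (A.1), it lowers the loss by at least $c|O|\delta_\ell^2-Ck\omega$. Thus $|O|\le Ck\lambda/\delta_\ell^2$. The left end of $I_\ell$ is treated in the same way. Lemma 3 now shows that $I_\ell$ has variable set $S_\ell^0$ and that its fit $\hat\theta_\ell$ satisfies (c).

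Put $\eta_\ell=\|\hat\theta_\ell-\theta_\ell^0\|$. Then $\eta_\ell^2\le Cs_\ell\omega/|T_\ell|$ and $k\eta_\ell^2\le C\delta^2/C_0$. For every interval $P\subset T_\ell$, (A.1) yields
$$
\mathcal E_P(\hat\theta_\ell)\le C\min\big\{(s_\ell+1)\omega,\ |P|\delta^2/C_0+\omega\big\}. \tag{A.5}
$$

*Step 4: there are no other segments.* By Step 1, a pure nonprincipal segment in $T_\ell$ is adjacent to $I_\ell$. Passing it to $I_\ell$ costs at most $C(s_\ell+1)\omega$, by (A.1) and (A.5), and saves $\lambda(s_\ell+1)$. So no such segment exists.

Any remaining nonprincipal segment straddles a true break and is adjacent to two principal segments. Write it as $P_1\cup P_2$ with $P_1\subset T_\ell$ and $P_2\subset T_{\ell+1}$, and let $S$ be its variable set. By symmetry assume $|P_1|\ge|P_2|$, so that $|P_1|\ge L/2$. By (A.1) and the triangle inequality, its present value of $\mathcal E$ is at least
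$$
c|P_2|\delta^2+cL\theta_{\min}^2|S_\ell^0\setminus S|-C(|S|+1)\omega.
$$
After passing $P_1$ to $I_\ell$ and $P_2$ to $I_{\ell+1}$, the value is at most $C(s_\ell+1)\omega+C|P_2|\delta^2/C_0$, by (A.5). Since $s_\ell\le|S|+|S_\ell^0\setminus S|$, the removal costs at most $C(|S|+1)\omega$. It saves $\lambda(|S|+1)$, again a contradiction. This proves (a) and (c).

*Step 5: locations.* Let $O=I_\ell\cap T_{\ell+1}$ as before. Because $N(\theta_\ell^0)=1$, (A.1) gives $\mathcal E_O(\theta_\ell^0)\ge c|O|\delta_\ell^2-C\omega$. By Lemma 1(a),
$$
\mathcal E_O(\hat\theta_\ell)-\mathcal E_O(\theta_\ell^0)\ge-C\eta_\ell\big(|O|\delta_\ell+\sqrt{|O|k\omega}\big)-1\ge-C|O|\delta_\ell^2/\sqrt{C_0}-C\omega.
$$
Together with (A.5) for $\hat\theta_{\ell+1}$, this shows that the shift to $t_\ell^0$ gains at least $c|O|\delta_\ell^2-C\omega$. Stability gives $|O|\le C\lambda/\delta_\ell^2$. A displacement to the left is symmetric, and (b) follows. ∎

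### A.2 Proofs of Section 4.2

*Proof of Theorem 2.* For small $c_0$ one has $L\ge Ck\omega$, so the fits are bounded and (A.1) applies. Put $\nu(\mathcal M)=\sum_\ell(1+|S_\ell|)$. For large $\gamma$, every admissible model satisfies
$$
0.6\lambda\,\nu(\mathcal M)\le\mathrm{MDL}(\mathcal M)-\sum_t\rho_\tau(y_t)\le\lambda\,\nu(\mathcal M). \tag{A.6}
$$
This proves (a).

Next, (b) implies (c). Since $d\le c_0D^2\le c_0^2k$, all sets within distance $d$ of $S$ are admissible. Minimize MDL over them. By (3), the minimizer is within $d/4$ of $S$, so no change of $d/2$ or fewer variables improves it. For large $D_0$ this covers all selection moves. An insertion at least doubles $\nu$, and so it increases MDL by (A.6).

It remains to prove (b). The argument uses planting, a method familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan 2008). A set with property (3) is built into the data, and the modified law is shown to be within $o(1)$ of the original in total variation.

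Choose a small $\epsilon>0$ depending on $\tau$, then $c_0$ small, and then $D_0$ large. The constants $C$ and those implied by $\asymp$ depend only on $\tau$. Write $y_t=\xi_t-\zeta$, with $\xi_t$ standard normal and $\zeta$ its $\tau$th quantile. Set
$$
K=\lfloor k/2\rfloor,\quad a=\sqrt{\frac{\log p}{8n}},\quad\alpha=a\sqrt K,\quad\beta=\frac{\alpha}{1+\alpha^2},\quad b=\frac{\beta}{\sqrt K},\quad M=\frac{\epsilon D}{\log D}.
$$
The choice of constants ensures $\alpha\le\epsilon$, $D^2\le3c_0K$ and $M\ge1/\epsilon$. Define
$$
\mu=\frac{2\epsilon M}{\sqrt K}\,nP(|y_1|\le\beta)\asymp\frac{\epsilon^2D}{\log D}\sqrt{n\log p}\asymp\frac{\epsilon^2K\log p}{\log D}. \tag{A.7}
$$

*Step 1: weakly correlated columns.* Label each column of the design independently with probability $p^{-2/3}$, and add $a\xi$ to each labeled column. Call the resulting law $Q$. Given $\xi$ with $\|\xi\|^2\le2n$, the chi-square divergence of the new design from the original is
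$$
\big\{1+p^{-4/3}(e^{a^2\|\xi\|^2}-1)\big\}^p-1\le\exp(p^{-1/12})-1\to0.
$$
It therefore suffices to prove (b) under $Q$. Let $\mathcal G$ be the event that $\|\xi\|^2\le2n$, that at least $p^{2/3}/2$ columns are labeled, and that at most $Cn\beta$ responses lie in $[-\beta,\beta]$. Its probability tends to one.

*Step 2: the planted law.* For a set $S$ of $K$ labeled columns, put
$$
z_t=K^{-1/2}\sum_{j\in S}X_{tj},\qquad r_t=y_t-\beta z_t,\qquad u_t=-r_t/\beta.
$$
The $r_t$ are the residuals of the coefficient vector $b1_S$. Under $Q$, $z_t$ is centered and independent of $r_t$, by the choice of $\beta$. Given $y_t$, the variable $u_t$ has density $\phi(u+c_t)$, where $\phi$ is the standard normal density and $c_t=y_t/\beta-\alpha\xi_t$. If $|y_t|\le\beta$, then $|c_t|\le2$.

Two modifications are made. First, in each row with $|y_t|\le\beta$, replace this conditional density by
$$
\phi(u+c_t)+Mh(u),\qquad h(u)=1\{|u|\le\epsilon/\sqrt K\}-K^{-1/2}1\{|u|\le\epsilon\}.
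$$
This is a density because $\int h=0$ and $M/\sqrt K\le\phi(3)$. Let $A_S$ be the product of the resulting likelihood ratios, and put
$$
H=\{t:|y_t|\le\beta,\ |u_t|\le\epsilon/\sqrt K\},\qquad\sigma_t=\psi(r_t)1\{t\notin H\}.
$$
On $H$, the residuals satisfy $|r_t|\le\epsilon b$.

Second, let $W$ be the $n\times K$ matrix obtained from the columns in $S$ by subtracting the row means. It is independent of $(y,z)$, and its rows are standard normal on the subspace $1^\perp$. Given $(y,z)$, the vector $W'\sigma/\|\sigma\|$ is standard normal on $1^\perp$. Reduce its covariance by the factor $1/n$, and leave the rest of $W$ unchanged. Call this likelihood ratio $B_S$, with $B_S=1$ if $\sigma=0$. The rows in $H$ are unaffected, because $\sigma$ vanishes there.

The planted law $Q^*$ chooses $S$ uniformly among the labeled $K$-sets and makes both modifications. If there is no such set, nothing is changed. Under $Q^*$, $|H|$ is binomial with mean $\mu\{1-K^{-1/2}+O(1/M)\}$. Hence $\mu/2\le|H|\le2\mu$ with probability tending to one.

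*Step 3: the planting is undetectable.* Let $Z$ be the average over $S$ of $A_SB_S1\{|H|\le2\mu\}$ on $\mathcal G$, and let $Z=0$ off $\mathcal G$. Then $Z\le dQ^*/dQ$ and $E_QZ\to1$. It suffices to show that $E_QZ^2\le1+o(1)$, for then $dQ^*/dQ\to1$ in $L^1(Q)$.

Condition on $y$ and the labels, and take two sets $S,\bar S$ with $i$ common columns. Condition further on those columns and on $z$ and $\bar z$, which determines $A_S$, $A_{\bar S}$ and both truncations.

The ratio $B_S$ factors over an orthogonal decomposition of $1^\perp$. One part consists of the vectors supported on $S\setminus\bar S$ that sum to zero. Its factor has conditional mean one and is independent of the corresponding factor for $\bar S$. The complement has dimension at most $i$, and its factor is at most $n^{i/2}$. Therefore the conditional mean of $B_SB_{\bar S}$ is at most $n^i$.

Suppose that $i\le K/2$. Given $y_t$, the variables $u_t$ and $\bar u_t$ have correlation $i/K$. On $[-3,3]^2$, the ratio of the corresponding standard bivariate normal density to the product of its marginals differs from one by at most $Ci/K$. Since $\int h=0$ and $\int|h|\le4\epsilon/\sqrt K$,
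$$
E(A_SA_{\bar S})\le\exp\Big(Cn\beta\,\frac{M^2\epsilon^2}{K}\,\frac iK\Big)\le\exp\Big(C\epsilon^4\frac{D}{\sqrt K}\,i\log p\Big)\le p^{C\epsilon^2i}.
$$

Suppose instead that $i>K/2$. The factors of $A_S$ outside $H$ are at most one. On $\{|H|\le2\mu\}$, (A.7) therefore gives $A_S\le(1+CM)^{2\mu}\le p^{C\epsilon^2i}$, while $EA_{\bar S}=1$.

Two independent uniform sets have overlap $i$ with probability at most $(2K^2p^{-2/3})^i/i!$. As $K^2n\le n^3\le p^{3/5}$, it follows for small $\epsilon$ that
$$
E_QZ^2\le\exp\big(2K^2n\,p^{C\epsilon^2-2/3}\big)\to1.
$$
It now suffices to verify (3) for the planted set under $Q^*$. The statements below hold with probability tending to one, simultaneously over all sets $U$ of at most $d$ columns outside $S$.

*Step 4: the rows in $H$ resist every displacement.* Let $v$ be a unit vector supported on $S\cup U$. Write $v=v_01_S/\sqrt K+v_\perp$, with $v_\perp$ orthogonal to $1_S$. Let $v_1$ be $a$ times the sum of the $v_j$ over labeled $j\in U$, so that $|v_1|\le a\sqrt d\le\epsilon$. Given $H$, the rows in $H$ are independent and identically distributed, and
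$$
X_t'v=(v_0+v_1\beta)\,y_t/\beta+v_0u_t+v_1\zeta+\|v_\perp\|\,g_t,
$$
where $g_t$ is standard normal and independent of $(y_t,u_t)$.

Given $t\in H$, the density of $(y_t/\beta,u_t)$ varies by a factor of at most two over its rectangle. So $y_t/\beta$ has conditional density at most one given $u_t$. Either $\|v_\perp\|\ge1/2$ or $|v_0+v_1\beta|\ge1/2$. In both cases $X_t'v$ has density at most two, and
$$
P(|X_t'v|>1/16\mid t\in H)\ge3/4.
$$

For a class of sets of Vapnik–Chervonenkis dimension $V$, the empirical frequencies from $r$ independent, identically distributed observations are uniformly within $C\sqrt{(V+x)/r}$ of their means, with probability at least $1-e^{-x}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. Here $V\le C(K+d)$ for each $U$. After a union bound over $U$, the error is $C\sqrt{(K+d\log p)/\mu}$. It is below $1/4$ for small $c_0$, by (A.7) and $D\le p^{c_0}$. Consequently
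$$
\sum_{t\in H}|X_t'v|\ge\mu\|v\|/64\qquad\text{for all }v\text{ supported on }S\cup U. \tag{A.8}
$$

*Step 5: the remaining rows have a small score.* Let $x_j$ denote the $j$th column of the design. Then
$$
\sum_{j\in S\cup U}(x_j'\sigma)^2=(z'\sigma)^2+\|W'\sigma\|^2+\sum_{j\in U}(x_j'\sigma)^2.
$$
The second modification gives $E\|W'\sigma\|^2\le K=o(\mu^2)$. The Gaussian parts of the columns outside $S$ are independent of $\sigma$, so $\max_{j\notin S}|x_j'\sigma|\le3\sqrt{n\log p}$. The last sum is thus at most $9dn\log p\le\epsilon^2\mu^2$.

The terms of $z'\sigma$ are independent, with total variance $O(n)=o(\mu^2)$. Under $Q$, $Ez_t\psi(r_t)=0$, and omitting the rows in $H$ changes the total mean by at most $C\mu/M\le C\epsilon\mu$. The first modification adds
$$
-\frac{nM}{\sqrt K}\,E\Big[1\{|y_1|\le\beta\}\int_{\epsilon/\sqrt K<|u|\le\epsilon}(y_1/\beta+u)\,\psi(-u)\,du\Big].
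$$
The integral equals $y_1/\beta$ times a constant of size at most $\epsilon$, plus $O(\epsilon^2)$. Moreover, the conditional mean of $y_1/\beta$ given $|y_1|\le\beta$ is $O(\beta)=O(\epsilon)$. The display is therefore $O(\epsilon\mu)$, and altogether
$$
\Big\{\sum_{j\in S\cup U}(x_j'\sigma)^2\Big\}^{1/2}\le C\epsilon\mu. \tag{A.9}
$$

*Step 6: conclusion.* Put $\tau_*=\min(\tau,1-\tau)$, and let $F$ be the loss on the whole sample. On $H$, use
$$
\rho_\tau(r_t-X_t'v)-\rho_\tau(r_t)\ge\tau_*|X_t'v|-2\epsilon b.
$$
Off $H$, use the subgradient inequality. For small $\epsilon$, (A.8) and (A.9) give
$$
F(b1_S+v)-F(b1_S)\ge\tau_*\mu\|v\|/128-4\epsilon b\mu.
$$

Let $A$ arise from $S$ by $d_1$ deletions and $d_2$ additions, with $d_1+d_2\le d$. Any vector $b1_S+v$ supported on $A$ has $\|v\|\ge b\sqrt{d_1}$. By (A.7), $b\mu\asymp\epsilon^2(D/\log D)\log p$. Hence $\tau_*b\mu/128\ge2\lambda\sqrt d$ for small $c_0$, and $4\epsilon b\mu\le\lambda d/4$ for large $D_0$. It follows that
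$$
\mathrm{MDL}(A)-\mathrm{MDL}(S)\ge2\lambda d_1-\lambda d/4+\lambda(d_2-d_1),
$$
which is (3). ∎

### A.3 Proofs of Section 5

*Proof of Theorem 3.* Work on the events of Lemmas 1 and 2. The common refinement of an admissible partition and the true one has at most $2n/L$ pieces. By (A.1), $\mathrm{MDL}-\sum_t\rho_\tau(\varepsilon_t)\ge-Cn$. Using the zero vector on each segment shows that the same quantity is at most $Cn$. So MDL has range at most $Cn$.

By Theorem 1, an inaccurate incumbent has a neighbor that is better by more than $\lambda/2$. Its expected improvement over the next $w$ generations is therefore at least $q\lambda/2$. Summing along each residue class of generations modulo $w$ proves (a). Part (b) follows from the bound on the number of neighbors.

For (c), let $A$ be the incumbent and $A^*=(A\setminus\{i\})\cup\{j\}$ a neighbor. If there is no $i$ or no $j$, omit the corresponding requirements below. Each member of the population is drawn as a parent with probability at least $N^{-2}$, and crossing $A$ with itself reproduces $A$. With probability at least $c/(np)$, a specified offspring is a mutant $B$ that contains $j$ and omits $i$ after thinning.

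Now cross such a set $B$ with $A$. With probability at least $1/8$, the child contains $j$, omits $i$, and inherits at most half of $B\setminus A^*$. It has at most $2k$ variables, so thinning preserves $j$ with probability at least $1/2$. After at most $\lfloor\log_2k\rfloor+1$ such steps, $B\subset A^*$.

From then on, with probability at least $1/8$, a child of $A$ and $B$ contains $j$, omits $i$, and gains at least half of $A^*\setminus B$. It also keeps the rest of $B$ and needs no thinning. After at most $\lfloor\log_2k\rfloor+1$ further steps, it equals $A^*$.

In each generation, require two offspring to be copies of $A$ and two others to make the step described. At least one of each pair survives the elitist replacement. This has probability at least $c_N(np)^{-2}$ in the mutation generation and at least $c_N$ in each later one, with $c_N>0$ depending only on $N$. The subset GA is therefore $(q,w)$-exploring with $w=2\lfloor\log_2k\rfloor+3$ and $q=c_N^w(np)^{-2}$. Part (a) completes the proof. ∎

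*Proof of Corollary 1.* For (a), start at the local minimum of Theorem 2(c). An improvement requires at least $r=\lfloor d/2\rfloor$ flips, which has probability at most $\binom pr p^{-r}\le1/r!$.

For (b), let $\pi$ be the stationary law, and let $\mathcal A$ be the ball of radius $d$ about the set $S$ in (3). By (A.6), a set of $r\ge1$ variables has mass at most $e^{-\lambda r/5}\pi(\emptyset)$. Thus $\pi(\mathcal A)\le1/2$ for large $\gamma$.

The chain can leave $\mathcal A$ only from sets at distance at least $d-1$ from $S$. By (3), their total mass is at most
$$
(p+1)^de^{-\lambda(3d/4-1)}\pi(S)\le e^{-\lambda d/2}\pi(\mathcal A).
$$
If $\pi(\mathcal A)\le1/2$ and the stationary flow out of $\mathcal A$ is $\Phi\,\pi(\mathcal A)$, then the mixing time is at least $1/(4\Phi)$ (Levin and Peres 2017, Theorem 7.4). The claim follows. ∎
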